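# Viscosity approximation without contractivity for uniformly asymptotically regular semigroups and inverse strongly monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{S(t):t\ge0\}$ be a uniformly asymptotically regular nonexpansive semigroup on a closed convex subset $C$ of a real Hilbert space $H$, and let $A$ be inverse strongly monotone. Assume that the set $\Omega$ of common fixed points which solve the variational inequality for $A$ is nonempty. Under mild conditions on the parameters we study the process

$$\begin{cases}x_{n+1}=\beta_nx_n+(1-\beta_n)z_n,\\ z_n=P_C\big(\alpha_nf(x_n)+(1-\alpha_n)S(t_n)P_C(x_n-r_nAx_n)\big).\end{cases}$$

Here $f$ is continuous with linear growth and $I-f$ is quadratically coercive, but $f$ need not be a contraction and $I-f$ need not be monotone. If $I-f$ is of class $(S_+)$, then $\{x_n\}$ is relatively compact in norm, and its limit set is chain transitive for the flow of $f-I$ projected onto $\Omega$. Conversely, $(S_+)$ is necessary when $C=H$ is separable and $f$ is Lipschitz on bounded sets, and every chain transitive set is a limit set for a suitable extension of the problem by one dimension. Zhang's strong convergence theorem is a special case. Strong convergence also holds for almost every constant shift of $f$ when $H$ is separable, $I-f$ is the gradient of a possibly nonconvex function, and $f$ is locally Lipschitz and locally contractive up to finitely many dimensions.

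*Mathematics Subject Classification.* 47H09, 47H20, 47J25.

*Key words and phrases.* Viscosity approximation, nonexpansive semigroup, nonmonotone variational inequality, class $(S_+)$, chain transitive set.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A *nonexpansive semigroup* on $C$ is a family $\{S(t):t\ge0\}$ of 1-Lipschitz self-mappings of $C$ with continuous orbits, $S(0)=I$ and $S(s+t)=S(s)S(t)$. Its common fixed points form the set $F$. The semigroup is *uniformly asymptotically regular* if

$$\lim_{s\to\infty}\sup_{x\in D}\|S(t+s)x-S(s)x\|=0$$

for each $t\ge0$ and each bounded $D\subset C$. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$

We put

$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{for all }y\in C\},\qquad \Omega=F\cap VI(C,A).$$

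In 2000, Moudafi [12] selected a fixed point of a nonexpansive mapping by mixing a contraction $f$ into the iteration with vanishing weights. In 2008, Song and Xu [16] treated uniformly asymptotically regular semigroups in this way. In 2012, Zhang [20] considered

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\alpha_nf(x_n)+(1-\alpha_n)S(t_n)P_C(x_n-r_nAx_n)\big).$$

For a contraction $f:C\to C$, Zhang's theorem gives strong convergence to the solution of

$$q\in\Omega,\qquad\langle f(q)-q,p-q\rangle\le0\quad(p\in\Omega).\tag{1.1}$$

It assumes that $t_n\to\infty$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $r_{n+1}-r_n\to0$, and that $r_n$ and $\beta_n$ stay in compact subsets of $(0,2\alpha)$ and $(0,1)$. In 2026, Sulaver [17] allowed vanishing steps with $\alpha_n/r_n\to0$ in a related resolvent scheme, again with a contraction.

The assumption on $f$ has been weakened for related schemes. Yamada [19] uses a strongly monotone Lipschitz operator in place of $I-f$, and Suzuki [18] uses Meir–Keeler contractions. Ogura and Yamada [13] treat non-strictly convex objectives in finite dimension. Maingé and Moudafi [11] treat nonexpansive $f$, using an error bound and an additional contraction. In all these results $I-f$ is monotone. Iiduka [9] allows nonmonotone operators in Euclidean space, under an assumption on how fast a residual of the generated sequence decays.

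Here we work in any dimension, with no monotonicity of $I-f$, no error bound and no assumption on the generated sequence. For $f:C\to H$ and $x_1\in C$, let

$$\begin{cases}y_n=P_C(x_n-r_nAx_n),\\ z_n=P_C\big(\alpha_nf(x_n)+(1-\alpha_n)S(t_n)y_n\big),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)z_n.\end{cases}\tag{1.2}$$

If $f(C)\subset C$, this is exactly Zhang's process. We write $G=I-f$ and use the following conditions.

**(H1)** $\alpha_n\in[0,1)$, $\ 0<\beta\le\beta_n<1$, $\ 0<r_n\le\bar r<2\alpha$, $\ t_n\ge0$, and

$$t_n\to\infty,\qquad\alpha_n/r_n\to0,\qquad\sum(1-\beta_n)\alpha_n=\infty.$$

**(H2)** $f$ is continuous, and there are $c,M>0$ such that

$$\|f(x)\|\le M(1+\|x\|),\qquad\langle Gx,x\rangle\ge c\|x\|^2-M\qquad(x\in C).$$

**$(S_+)$** If $u_j\in C$ converges weakly to $u$ and $\limsup\langle Gu_j,u_j-u\rangle\le0$, then $u_j\to u$ in norm.

For bounded $C$, (H2) says only that $f$ is continuous and bounded. Condition $(S_+)$ is Browder's [5], and it is automatic in finite dimension. Both conditions hold for the sum of a contraction and any continuous mapping with relatively compact range, however large its Lipschitz constant.

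Under these conditions, Theorem 3.1 shows that $\{x_n\}$ is relatively compact and describes its limit set. Theorems 3.2 and 3.3 deduce strong convergence under further conditions on $f|_\Omega$, which cover Zhang's theorem and a class of nonconvex selection problems. Theorems 3.4 and 3.5 are the two converses stated in the abstract. The second shows that some further condition is needed for convergence.

The description of limit sets by chain transitivity, its converse, and the associated Lyapunov argument come from Benaïm and Hirsch [2] and Benaïm, Hofbauer and Sorin [3]. In that theory relative compactness is a hypothesis. Our main task is to prove it for (1.2), and to show that $(S_+)$ is the right condition for it.

## 2. Preliminaries

The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $P_D$ is the metric projection onto a closed convex set $D$. The variational characterization of $y=P_C(x-v)$ gives

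$$\|y-p\|^2\le\|x-p\|^2-\|x-y\|^2-2\langle v,y-p\rangle\qquad(p\in C).\tag{2.1}$$

The set $\Omega$ is closed and convex, being an intersection of fixed point sets of nonexpansive mappings.

A *trajectory* is a continuous mapping $\gamma$ of an interval into $\Omega$ such that

$$\|\gamma(s')-p\|^2\le\|\gamma(s)-p\|^2-2\int_s^{s'}\langle G\gamma(\sigma),\gamma(\sigma)-p\rangle\,d\sigma\qquad(s\le s',\ p\in\Omega).\tag{2.2}$$

This is the usual integral form (see [4]) of $\gamma'\in f(\gamma)-\gamma-N_\Omega\gamma$, where $N_\Omega$ is the normal cone. Trajectories need not be unique.

Following [3], a nonempty compact set $L\subset\Omega$ is (internally) *chain transitive* if, for all $x,y\in L$ and $\varepsilon,T>0$, there are trajectories $\gamma_i:[0,T_i]\to L$, $1\le i\le m$, with $T_i\ge T$ and

$$\|x-\gamma_1(0)\|\le\varepsilon,\qquad\|\gamma_i(T_i)-\gamma_{i+1}(0)\|\le\varepsilon\ \ (i<m),\qquad\|\gamma_m(T_m)-y\|\le\varepsilon.$$

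We call these an *$(\varepsilon,T)$-chain* from $x$ to $y$. The notion depends only on $\Omega$ and $f|_\Omega$. A singleton $\{q\}$ is chain transitive exactly when $q$ solves (1.1).

**Lemma 2.1** ([1]). *(i) If $T:C\to C$ is nonexpansive, $u_j\rightharpoonup u$ and $u_j-Tu_j\to0$, then $Tu=u$.*

*(ii) If $A:H\to H$ is 1-inverse strongly monotone and has a zero, then $I-A/2$ is nonexpansive, and each of its orbits converges weakly to a zero of $A$.*

**Lemma 2.2** (Lipschitz extension and the area formula [6]). *Under a Lipschitz mapping from a bounded subset of $\mathbb R^d$ into $\mathbb R^d$, almost every point has finitely many preimages.*

The next lemma is the explicit-step analogue of an argument in [17].

**Lemma 2.3.** *Let $A$ be $\alpha$-inverse strongly monotone, $p\in VI(C,A)$, $u_j\in C$ and $0<r_j\le\bar r<2\alpha$. Put $v_j=P_C(u_j-r_jAu_j)$ and $d_j=\|u_j-p\|^2-\|v_j-p\|^2$. Then $d_j\ge0$. If $d_j/r_j\to0$ and $u_j\rightharpoonup u$, then $u\in VI(C,A)$.*

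*Proof.* By (2.1) and inverse strong monotonicity,

$$\begin{aligned}d_j&\ge\|u_j-v_j\|^2+2r_j\langle Au_j,v_j-p\rangle\\&\ge\|u_j-v_j-r_j(Au_j-Ap)\|^2+r_j(2\alpha-r_j)\|Au_j-Ap\|^2+2r_j\langle Ap,v_j-p\rangle.\end{aligned}$$

The last three terms are nonnegative. If $d_j/r_j\to0$, they give $Au_j\to Ap$, $u_j-v_j\to0$ and $\langle Ap,u-p\rangle=0$. Moreover $\alpha\|Au_j-Au\|^2\le\langle Au_j-Au,u_j-u\rangle\to0$, so $Au=Ap$. Hence $\langle Au,y-u\rangle=\langle Ap,y-p\rangle\ge0$ for $y\in C$. □

**Lemma 2.4.** *Let $f$ be continuous and $L\subset\Omega$ compact. The trajectories in $L$ have a common Lipschitz constant, and those defined on $[0,1]$ form a compact set in the uniform norm. Each satisfies, almost everywhere,*

$$\langle G\gamma,\gamma'\rangle=-\|\gamma'\|^2.\tag{2.3}$$

*If $L$ is chain transitive, every point of $L$ is the initial point of a trajectory $[0,1]\to L$.*

*Proof.* Let $\mu=\max_{s\le\sigma\le s'}\|\gamma(\sigma)-\gamma(s)\|$. Taking $p=\gamma(s)$ in (2.2) gives $\mu^2\le2\mu(s'-s)\max_L\|G\|$, which is the Lipschitz bound. Since (2.2) passes to uniform limits, compactness follows from the Arzelà–Ascoli theorem.

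A Lipschitz curve in $H$ is differentiable almost everywhere. At an interior point $s$ of differentiability, (2.2) gives $\langle\gamma'(s)+G\gamma(s),\gamma(s)-p\rangle\le0$ for all $p\in\Omega$. Take $p=\gamma(s\pm h)$, divide by $h$ and let $h\downarrow0$ to get (2.3).

For the last assertion, take a uniform limit on $[0,1]$ of first pieces of $(\varepsilon,1)$-chains from the given point, with $\varepsilon\to0$. □

**Lemma 2.5** (cf. [3]). *Let $f$ be continuous, $L$ chain transitive and $E\subset L$. Let $V:L\to\mathbb R$ be continuous and nonincreasing along trajectories in $L$. Suppose that $V(E)$ has empty interior, and that $\gamma(0)\in E$ for every trajectory $\gamma:[0,1]\to L$ with $V(\gamma(1))=V(\gamma(0))$. Then $L=E$.*

*Proof.* Suppose that $V$ is not constant, and choose $\ell\notin V(E)$ with $\min V<\ell<\max V$. There is $\delta>0$ such that every trajectory $\gamma:[0,1]\to L$ satisfies

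$$V(\gamma(0))\le\ell+\delta\ \Longrightarrow\ V(\gamma(1))\le\ell-\delta.$$

Otherwise compactness would give a trajectory with $V(\gamma(0))\le\ell\le V(\gamma(1))$, and then $\ell\in V(E)$.

Choose $\varepsilon$ so that $V$ varies by at most $\delta$ over distances at most $\varepsilon$. By induction along the chain, an $(\varepsilon,1)$-chain from a minimizer of $V$ can reach only points with $V\le\ell$. This contradicts chain transitivity. So $V$ is constant, and the last assertion of Lemma 2.4 gives $L=E$. □

## 3. Main results

**Theorem 3.1.** *Let $\{S(t):t\ge0\}$ be a uniformly asymptotically regular nonexpansive semigroup on $C$, and let $A:C\to H$ be $\alpha$-inverse strongly monotone with $\Omega\ne\emptyset$. Assume (H1), (H2) and $(S_+)$. Then every sequence $\{x_n\}$ generated by (1.2) is relatively compact in norm. The set $L$ of its cluster points is a connected, chain transitive subset of $\Omega$.*

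*Proof.* Put

$$w_n=S(t_n)y_n,\quad\lambda_n=1-\beta_n,\quad a_n=\lambda_n\alpha_n,\quad\tau_n=\sum_{i<n}a_i,\quad\delta_n=\|x_n-z_n\|+\|z_n-w_n\|.$$

By (H1), $\alpha_n\to0$ and $\tau_n\to\infty$. Discarding finitely many terms, we assume that $\alpha_n\le\beta/16$.

*Step 1. Basic estimates.* For $p\in\Omega$ let

$$d_n(p)=\|x_n-p\|^2-\|y_n-p\|^2\ge0,\qquad R_n(p)=\|Gx_n\|+\|x_n-p\|.$$

By (2.1) and $\|w_n-p\|\le\|y_n-p\|$,

$$\|z_n-p\|^2\le\|x_n-p\|^2-d_n(p)-\|w_n-z_n\|^2-2\alpha_n\langle w_n-f(x_n),z_n-p\rangle.$$

Both $w_n$ and $z_n$ lie within $\delta_n$ of $x_n$. Hence the last term, with its sign, is at most

$$-2\alpha_n\langle Gx_n,x_n-p\rangle+2\alpha_nR_n(p)\delta_n+2\alpha_n\delta_n^2\le-2\alpha_n\langle Gx_n,x_n-p\rangle+\frac8\beta\alpha_n^2R_n(p)^2+\frac\beta4\delta_n^2.$$

Insert this into

$$\|x_{n+1}-p\|^2=\beta_n\|x_n-p\|^2+\lambda_n\|z_n-p\|^2-\beta_n\lambda_n\|x_n-z_n\|^2$$

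and use $\beta_n\|x_n-z_n\|^2+\|w_n-z_n\|^2\ge\beta\delta_n^2/2$. We obtain

$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-2a_n\langle Gx_n,x_n-p\rangle+\frac8\beta\alpha_na_nR_n(p)^2\\&-\lambda_n\Big(d_n(p)+\frac\beta4\delta_n^2\Big).\end{aligned}\tag{3.1}$$

Fix $p_0\in\Omega$ and let $s_n=\|x_n-p_0\|^2$. By (H2) there is $K_0$ with $\langle Gx_n,x_n-p_0\rangle\ge cs_n/2-K_0$ and $R_n(p_0)^2\le K_0(1+s_n)$. For large $n$, (3.1) therefore gives

$$s_{n+1}\le(1-ca_n/2)s_n+3K_0a_n.$$

So $\{x_n\}$ lies in a closed ball $B$ centred at $p_0$, and $\{y_n\}$ and $\{Gx_n\}$ are bounded.

Summing (3.1), we get for $m\le n$ and $p\in\Omega$

$$\|x_n-p\|^2\le\|x_m-p\|^2-2\sum_{i=m}^{n-1}a_i\langle Gx_i,x_i-p\rangle+K_p(\tau_n-\tau_m)\sup_{i\ge m}\alpha_i,\tag{3.2}$$

where $K_p$ is bounded for bounded $p$. In particular there is $K$ such that

$$\|x_n-p\|^2\le\|x_m-p\|^2+K(\tau_n-\tau_m)\qquad(m\le n,\ p\in\Omega\cap B).\tag{3.3}$$

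*Step 2. Good indices.* Let $\theta_n=\alpha_n/r_n$ and $h_n=(d_n(p_0)+\beta\delta_n^2/4)/r_n$. Call $n$ *good* if $h_n\le\sqrt{\theta_n}$, and *bad* otherwise. For bad $n$ we have $a_n=\theta_n\lambda_nr_n\le\sqrt{\theta_n}\,\lambda_nr_nh_n$. For all $n$, (3.1) gives $0\le\lambda_nr_nh_n\le s_n-s_{n+1}+O(a_n)$. Thus, for some $K_1$,

$$\sum_{m\le i<n,\ i\text{ bad}}a_i\le K_1(1+\tau_n-\tau_m)\sup_{i\ge m}\sqrt{\theta_i}.\tag{3.4}$$

Since $a_n\to0$ and $\theta_n\to0$, it follows that for each $\eta>0$ and all large $s$, the interval $[s,s+\eta]$ contains $\tau_n$ for some good $n$.

A *good sequence* is a sequence of good indices tending to infinity. We claim that if $x_{n_j}\rightharpoonup v$ along a good sequence, then $v\in\Omega\cap B$. Indeed, $h_{n_j}\to0$, so $v\in VI(C,A)$ by Lemma 2.3. Also $\delta_{n_j}\to0$, so $w_{n_j}\rightharpoonup v$. For each $t\ge0$,

$$S(t)w_n-w_n=S(t+t_n)y_n-S(t_n)y_n\to0,$$

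and Lemma 2.1(i) gives $v\in F$. Finally, $B$ is weakly closed.

*Step 3. Compactness.* If $x_{n_j}\rightharpoonup v$ along a good sequence and $\lim\|x_{n_j}-v\|^2$ exists, call this limit the *defect* of the sequence. Let $D$ be the supremum of all defects. We shall prove that $D=0$.

First, the supremum is attained. Take good sequences $(n^i_j)_j$ with weak limits $v_i$ and defects $D_i\to D$. We may assume that $v_i\rightharpoonup\zeta$. Then

$$\lim_j\|x_{n^i_j}-\zeta\|^2=D_i+\|v_i-\zeta\|^2\ge D_i.$$

The weak topology is metrizable on $B\cap\overline{\operatorname{span}}\{x_n\}$. From the $i$-th sequence choose an index $n_i\ge i$ such that $x_{n_i}$ is within $1/i$ of $v_i$ in this metric and $\|x_{n_i}-\zeta\|^2\ge D_i-1/i$. By the definition of $D$, the resulting good sequence satisfies

$$x_{n_j}\rightharpoonup\zeta,\qquad\|x_{n_j}-\zeta\|^2\to D.$$

We fix this sequence.

Suppose that, along a subsequence of the $j$'s, $(m_j)$ is a good sequence with $m_j\le n_j$, $\limsup(\tau_{n_j}-\tau_{m_j})\le\eta$ and $x_{m_j}\rightharpoonup v$. Then $\limsup\|x_{m_j}-v\|^2\le D$, whereas $\|x_{n_j}-v\|^2\to D+\|v-\zeta\|^2$. Since $v\in\Omega\cap B$, (3.3) yields

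$$\|v-\zeta\|^2\le\liminf_j\big(\|x_{n_j}-v\|^2-\|x_{m_j}-v\|^2\big)\le K\eta.\tag{3.5}$$

Now fix $\eta>0$. For large $j$, Step 2 provides good $m_j$ with $\eta/2\le\tau_{n_j}-\tau_{m_j}\le\eta$. Pass to a subsequence with $x_{m_j}\rightharpoonup v$. The lower limit in (3.5) is nonnegative, so (3.2) with $p=v$ gives

$$\limsup_j\sum_{i=m_j}^{n_j-1}a_i\langle Gx_i,x_i-v\rangle\le0.$$

By (3.4), the bad indices contribute $o(1)$ to this sum, and the good ones have total weight at least $\eta/2-o(1)$. Hence there are good $i_j\in[m_j,n_j)$ with $\limsup\langle Gx_{i_j},x_{i_j}-v\rangle\le0$. By (3.5),

$$\limsup_j\langle Gx_{i_j},x_{i_j}-\zeta\rangle\le\sqrt{K\eta}\,\sup_n\|Gx_n\|.$$

Apply this with $\eta=1/l$ for $l=1,2,\dots$, keeping one sufficiently late index each time. We obtain a subsequence $(n_{j(l)})$ and a good sequence $k_l\le n_{j(l)}$ such that

$$\tau_{n_{j(l)}}-\tau_{k_l}\to0,\qquad\limsup_l\langle Gx_{k_l},x_{k_l}-\zeta\rangle\le0.$$

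By (3.5) with $\eta=0$, every weak cluster point of $\{x_{k_l}\}$ equals $\zeta$. Condition $(S_+)$ now gives $x_{k_l}\to\zeta$. By (3.3), $x_{n_{j(l)}}\to\zeta$, and so $D=0$.

Finally, let $N_j\to\infty$ be arbitrary, and let $m_j$ be the last good index not exceeding $N_j$. By Step 2, $\tau_{N_j}-\tau_{m_j}\to0$. Since $D=0$, a subsequence of $\{x_{m_j}\}$ converges strongly to some $v\in\Omega\cap B$. By (3.3), $x_{N_j}\to v$ along the same subsequence. Thus $\{x_n\}$ is relatively compact and $L\subset\Omega$.

*Step 4. The limit set.* Taking $p=P_\Omega x_m\in B$ in (3.3) gives

$$\|x_n-x_m\|\le2\operatorname{dist}(x_m,\Omega)+\sqrt{K(\tau_n-\tau_m)}\qquad(m\le n),\tag{3.6}$$

and the first term on the right tends to zero. In particular $x_{n+1}-x_n\to0$. Together with relative compactness, this shows that $L$ is connected.

Define $X(s)=x_n$ for $\tau_n\le s<\tau_{n+1}$. By (3.6), $X(\tau_n)-x_n\to0$, so $L$ is also the cluster set of $X$ at infinity. Let $\sigma_j\to\infty$. By compactness, a subsequence of $X(\sigma_j+\cdot)$ converges at all nonnegative rationals. By (3.6), it converges uniformly on bounded intervals to a continuous $\gamma:[0,\infty)\to L$. The sum in (3.2) equals

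$$\int_{\tau_m}^{\tau_n}\langle GX(s),X(s)-p\rangle\,ds.$$

Since $G$ is continuous and $a_n\to0$, passing to the limit in (3.2) shows that $\gamma$ is a trajectory.

Let $x,y\in L$ and $\varepsilon,T>0$. By the preceding paragraph, for every sufficiently large $s$ the function $X(s+\cdot)$ is within $\varepsilon/2$ of some trajectory in $L$, uniformly on $[0,2T]$. Choose a large $s$ and $s'\ge s+T$ with $\|X(s)-x\|\le\varepsilon/2$ and $\|X(s')-y\|\le\varepsilon/2$. Cut $[s,s']$ into intervals with lengths in $[T,2T]$. The corresponding trajectories form an $(\varepsilon,T)$-chain from $x$ to $y$. □

Let $\Sigma$ denote the solution set of (1.1). We say that $G$ is a *gradient on $\Omega$* if $G=\nabla g$ on $\Omega$ for a $C^1$ function $g$ defined near $\Omega$. In that case $\Sigma$ is the set of stationary points of $g$ on $\Omega$. No convexity of $g$ is assumed.

**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1.*

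*(i) If some $q\in\Omega$ satisfies $\langle Gx,x-q\rangle>0$ for all $x\in\Omega\setminus\{q\}$, then $x_n\to q$ and $q\in\Sigma$.*

*(ii) Suppose that $G=\nabla g$ is a gradient on $\Omega$. Then a subsequence of $\{x_n\}$ converges strongly to a point of $\Sigma$. If $g(\Sigma)$ has empty interior, then $\operatorname{dist}(x_n,\Sigma)\to0$. If $\Sigma$ is at most countable, then $\{x_n\}$ converges strongly to a point of $\Sigma$.*

*Proof.* (i) By (2.2), Lemma 2.5 applies with $V(x)=\|x-q\|^2$ and $E=L\cap\{q\}$. So $L=\{q\}$, and a chain transitive singleton solves (1.1).

(ii) By (2.3), along a trajectory in $L$,

$$g(\gamma(s'))-g(\gamma(s))=-\int_s^{s'}\|\gamma'(\sigma)\|^2\,d\sigma.$$

Thus $g$ is nonincreasing. If it is constant, then $\gamma$ is constant, and its value lies in $\Sigma$. Applying this to a trajectory in $L$ that starts at a minimizer of $g|_L$ shows that $L\cap\Sigma\neq\emptyset$.

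If $g(\Sigma)$ has empty interior, Lemma 2.5 with $V=g$ and $E=L\cap\Sigma$ gives $L\subset\Sigma$. If $\Sigma$ is at most countable, this inclusion holds, and the connected set $L$ is a single point. □

**Remark.** Let $f:C\to C$ be a contraction with coefficient $k$, and let $q=P_\Omega f(q)$. Then (H2) and $(S_+)$ hold, and $\langle Gx,x-q\rangle\ge(1-k)\|x-q\|^2$ on $\Omega$. So Theorem 3.2(i) contains [20, Theorem 3.1]. It does not need $r_{n+1}-r_n\to0$, and it allows $r_n\to0$ and $\beta_n\to1$ within (H1).

We next show that countability of $\Sigma$ is typical, however irregular the convex set $\Omega$ is. The proof combines Robinson's normal map [14] with a finite-dimensional reduction in the spirit of Smale [15].

**Theorem 3.3.** *Assume the hypotheses of Theorem 3.1. Let $H$ be separable and let $G$ be a gradient on $\Omega$. Suppose that each point of $\Omega$ has a neighbourhood in $\Omega$ on which $f$ is Lipschitz and $(I-P)f$ is a contraction, for some orthogonal projection $P$ of finite rank. Let $u$ be a random vector in $H$ whose coordinates in some orthonormal basis are independent and have densities.*

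*Then, almost surely, every sequence generated by (1.2) with $f+u$ in place of $f$ converges strongly to a point $q\in\Omega$ satisfying*

$$\langle f(q)+u-q,p-q\rangle\le0\qquad(p\in\Omega).$$

*The exceptional set of shifts depends only on $\Omega$ and $f|_\Omega$.*

*Proof.* Adding a constant to $f$ preserves (H2), $(S_+)$ and the gradient property. Put $\Psi(z)=z-f(P_\Omega z)$. If $q$ solves the shifted inequality, then $z=f(q)+u$ satisfies $P_\Omega z=q$ and $\Psi(z)=u$. By Theorem 3.2(ii), it suffices to show that $\Psi^{-1}(u)$ is almost surely at most countable.

Cover $H$ by countably many open balls $U$ on each of which $f\circ P_\Omega$ is Lipschitz and $(I-P)f\circ P_\Omega$ is a contraction for some $P$ of finite rank. Fix one such ball. Let $P_d$ be the projection onto the span of the first $d$ basis vectors. Since $\|(I-P_d)P\|\to0$, we can choose $d$ so that $(I-P_d)f\circ P_\Omega$ has a Lipschitz constant $k<1$ on $U$.

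For $w\in\ker P_d$ let $Z_w=\{z\in U:(I-P_d)\Psi(z)=w\}$. If $z,z'\in Z_w$, then $\|(I-P_d)(z-z')\|\le k\|z-z'\|$, and so

$$(1-k)\|z-z'\|\le\|P_d(z-z')\|.$$

Thus $P_d$ is injective on $Z_w$, and $P_dz\mapsto P_d\Psi(z)$ is Lipschitz on the bounded set $P_dZ_w$. By Lemma 2.2, $U\cap\Psi^{-1}(y+w)$ is finite for almost every $y\in P_dH$.

The set of points with at least $m$ preimages in $U$ is a continuous image of a Borel subset of $U^m$. It is therefore universally measurable [10], and so is the set of points with infinitely many preimages in $U$. The vector $P_du$ has a density and is independent of $(I-P_d)u$. By Fubini's theorem, $U\cap\Psi^{-1}(u)$ is almost surely finite. There are countably many balls, and the proof is complete. □

The shift can be arbitrarily small: its $i$-th coordinate may be uniform on $[-\varepsilon2^{-i},\varepsilon2^{-i}]$. The local hypothesis holds for all locally Lipschitz mappings in finite dimension. It also holds for the sum of a contraction and a $C^1$ mapping with compact derivatives. For example, on $H=H_0^1(0,1)$ with norm $\|x'\|_{L^2}$, take

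$$g(x)=\int_0^1\Big(\tfrac12x'(s)^2+\kappa\cos x(s)\Big)ds,\qquad f=I-\nabla g.$$

Then $f(x)=\kappa(-d^2/ds^2)^{-1}\sin x$ satisfies all the hypotheses on $f$ for every $\kappa>0$. When $\kappa>\pi^2$, the function $g$ is nonconvex and $f$ is not even nonexpansive.

We turn to the converses. The first uses rotation through many small angles, a device known from the counterexamples of Genel and Lindenstrauss [7] and Hundal [8].

**Theorem 3.4.** *Let $C=H$ be separable, and let $f:H\to H$ satisfy (H2) and be Lipschitz on bounded sets. The following are equivalent, where the semigroup, $A$, the parameters and $x_1$ range over all choices allowed in Theorem 3.1.*

*(i) $I-f$ satisfies $(S_+)$.*

*(ii) The sequence (1.2) is always relatively compact.*

*(iii) The sequence (1.2) converges strongly whenever $\Omega$ is a singleton.*

*Proof.* By Theorem 3.1, (i) implies (ii) and (iii). Suppose that (i) fails. We construct a problem with a single solution for which $\{x_n\}$ is not relatively compact.

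There are $u_i\rightharpoonup u$ with $\|u_i-u\|\to\rho>0$ and $\limsup\langle Gu_i,u_i-u\rangle\le0$. After translating and rescaling the variable, we may assume that $u=0$ and $\rho=1$. Projecting $u_i$ onto the orthogonal complement of a finite-dimensional subspace and normalizing changes it by $o(1)$. Hence:

$(*)$ For each finite-dimensional $E$ and each $\eta>0$ there is a unit vector $e\perp E$ with $\langle Ge,e\rangle\le\eta$.

Take $S(t)=I$, $t_n=n$, $\beta_n=1/2$ and $r_n=1$. Then (1.2) reads

$$x_{n+1}=x_n-\tfrac12\alpha_nGx_n-\tfrac12(1-\alpha_n)Ax_n.\tag{3.7}$$

We use mappings of the form

$$Ax=\sum_i\langle x,\nu_i\rangle^+\nu_i,\qquad\sum_i\|\nu_i\|^2\le1.$$

They are 1-inverse strongly monotone, because

$$\langle Ax-Ay,x-y\rangle\ge\sum_i\big(\langle x,\nu_i\rangle^+-\langle y,\nu_i\rangle^+\big)^2\ge\|Ax-Ay\|^2.$$

The zero set of $A$ is the cone $Q(A)=\{x:\langle x,\nu_i\rangle\le0\text{ for all }i\}$. Note that $\langle Ax,e\rangle\le0$ for all $x\in H$ and $e\in Q(A)$.

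A *stage* consists of finitely many vectors $\nu_i$ with $\sum\|\nu_i\|^2<1$ and a finite list $\alpha_1,\dots,\alpha_{N-1}$. Given $x_1$, it determines $x_1,\dots,x_N$, and we call $x_N$ its end point. By continuity, adding a sufficiently short vector $\nu$ moves these iterates as little as we wish.

*Turning a stage.* Suppose that $p\ne p'$ lie in $Q(A)$, that $\langle p-p',p'\rangle=0$, and that the end point is at distance less than $\delta$ from $p$. Add $\nu=\varepsilon(p-p')$, with $\varepsilon>0$ so small that this distance remains less than $\delta$. Let $\tilde A$ be the new mapping. For $0\le\sigma\le1$,

$$(I-\tilde A/2)\big(p'+\sigma(p-p')\big)=p'+\big(1-\|\nu\|^2/2\big)\sigma(p-p').$$

So the orbit of $p$ under the nonexpansive mapping $I-\tilde A/2$ tends to $p'$. After appending enough zero weights, the end point is at distance less than $\delta$ from $p'$.

*The induction.* Let $\{b_j\}$ be an orthonormal basis of $H$. Let $\ell$ be a Lipschitz constant of $G$ on the ball of radius 3 about 0, and fix $0<\kappa<1/(3+2\ell)$. We construct successively larger stages, with mappings $A_j$ and end points $x_{N_j}$, and orthonormal vectors $e_j$, such that

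$$e_j\in Q(A_j),\qquad\langle Ge_j,e_j\rangle\le\frac1j,\qquad\Big\|x_{N_j}-\Big(1+\frac1j\Big)e_j\Big\|<\frac\kappa{j^2}.\tag{3.8}$$

Start with $e_1$ from $(*)$, $A_1=0$, $N_1=1$ and $x_1=2e_1$.

Given stage $j$, append $\alpha_{N_j}=\kappa/j$. Since $\|x_{N_j}-e_j\|\le2/j$, we have $\langle Gx_{N_j},e_j\rangle\le(1+2\ell)/j$. By (3.7),

$$\langle x_{N_j+1},e_j\rangle\ge1+\frac1j-\frac{\kappa(3+2\ell)}{2j^2}>1+\frac1{j+1}.$$

If we continue with zero weights, the iterates stay in a finite-dimensional affine subspace, and their inner products with $e_j$ do not decrease. By Lemma 2.1(ii) they converge strongly to some $p\in Q(A_j)$, and $\|p\|>1+1/(j+1)$. Append enough zeros to bring the end point to distance less than $\delta=\kappa/(j+1)^2$ from $p$.

By $(*)$, choose a unit vector $e_{j+1}$ orthogonal to $p,b_j,e_1,\dots,e_j$ and to all current $\nu_i$, with $\langle Ge_{j+1},e_{j+1}\rangle\le1/(j+1)$. The quadrant spanned by $p$ and $e_{j+1}$ lies in $Q(A_j)$. Choose $0=\vartheta_0<\dots<\vartheta_m=\pi/2$ with

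$$\|p\|\prod_{i=1}^m\cos(\vartheta_i-\vartheta_{i-1})=1+\frac1{j+1}.$$

This is possible by continuity, since for large $m$ the product is near 1 for equal angles and near 0 when one angle is near $\pi/2$.

Let $p^0=p$, and let $p^i$ be the projection of $p^{i-1}$ onto the ray of the quadrant at angle $\vartheta_i$ from $p$. Then

$$\langle p^{i-1}-p^i,p^i\rangle=0,\qquad\langle p^{i-1}-p^i,p^l\rangle\le0\ \ (l\ge i),\qquad p^m=\Big(1+\frac1{j+1}\Big)e_{j+1}.$$

We may therefore turn the stage from $p^0$ to $p^1$, from $p^1$ to $p^2$, and so on up to $p^m$. Finally add $\pm\varepsilon b_j$ with $\varepsilon>0$ small. This gives (3.8) for $j+1$. We take all added vectors so short that, in passing from stage $j$ to stage $j+1$, each of the first $N_j$ iterates moves by less than $2^{-j}$.

*The limit.* The mappings $A_j$ converge uniformly on bounded sets to a mapping $A$ of the same form. Its zeros are orthogonal to every $b_j$, so $\Omega=\{0\}$. The weights are $\alpha_{N_j}=\kappa/j$ and zero otherwise, so (H1) holds. Each iterate for $A$ is the limit of the corresponding iterates for $A_j$. By (3.8), the iterates for $A$ satisfy

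$$\|x_{N_j}-e_j\|\le2/j+2^{1-j}.$$

Since $\{e_j\}$ is orthonormal, both (ii) and (iii) fail. □

The last theorem shows that nothing more can be said about the limit set in terms of $\Omega$ and $f|_\Omega$ alone.

**Theorem 3.5.** *Let $\Omega_0$ be a nonempty closed convex subset of a real Hilbert space $H_0$. Let $f_0:\Omega_0\to H_0$ satisfy (H2) and $(S_+)$, and let $L$ be chain transitive for $\Omega_0$ and $f_0$. Put*

$$H=H_0\times\mathbb R,\qquad C=\Omega_0\times[0,1],\qquad A=0,\qquad S(t)(\xi,v)=(\xi,e^{-t}v),$$

*so that the semigroup is uniformly asymptotically regular and $\Omega=\Omega_0\times\{0\}$. Let the parameters satisfy (H1), with $t_n>0$. Then there are $x_1\in C$ and $f:C\to H$ satisfying (H2), $(S_+)$ and $f(\xi,0)=(f_0(\xi),0)$, for which the cluster set of (1.2) is $L\times\{0\}$.*

*Proof.* Choose $q_j\in L$ so that every tail of $\{q_j\}$ is dense in $L$. Join $q_j$ to $q_{j+1}$ by a $(1/j,1)$-chain. Concatenating all the pieces gives a right-continuous $\Gamma:[0,\infty)\to L$ whose jumps are at least one time unit apart and tend to zero in size. With $a_n$ and $\tau_n$ as before, put $\gamma_n=\Gamma(\tau_n)$. Since $a_n\to0$ and the pieces are uniformly Lipschitz, $\{\gamma_n\}$ has cluster set $L$.

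Define $\xi_1=\gamma_1$ and

$$\xi_{n+1}=\beta_n\xi_n+(1-\beta_n)P_{\Omega_0}\big(\alpha_nf_0(\gamma_n)+(1-\alpha_n)\xi_n\big).$$

For $p\in\Omega_0$ we have $\|\xi_{n+1}-p\|\le(1-a_n)\|\xi_n-p\|+a_n\|f_0(\gamma_n)-p\|$. So $\{\xi_n\}$ is bounded, and $\xi_{n+1}-\xi_n=O(a_n)$. Let $\Delta_n=\|\xi_n-\gamma_n\|^2$. Convexity of the squared norm and nonexpansiveness of $P_{\Omega_0}$ give

$$\|\xi_{n+1}-\gamma_n\|^2\le\Delta_n+2a_n\langle f_0(\gamma_n)-\xi_n,\xi_n-\gamma_n\rangle+O(\alpha_na_n).$$

Let $J_n$ be the size of the jump of $\Gamma$ in $(\tau_n,\tau_{n+1}]$, or zero if there is none. Apply (2.2) with $p=\xi_{n+1}$ on each side of the jump. Since $f_0$ is uniformly continuous on $L$,

$$\Delta_{n+1}\le\|\xi_{n+1}-\gamma_n\|^2+2a_n\langle f_0(\gamma_n)-\gamma_n,\gamma_n-\xi_n\rangle+o(1)a_n+O(J_n).$$

Combining the two estimates, we get

$$\Delta_{n+1}\le e^{-2a_n}\Delta_n+\varepsilon_na_n+K_2J_n,\qquad 0\le\varepsilon_n\to0.$$

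The sums $\sum_{i<n}a_ie^{-2(\tau_n-\tau_{i+1})}$ and $\sum_{i<n,\,J_i\ne0}e^{-2(\tau_n-\tau_{i+1})}$ are bounded in $n$, the second because the jumps are separated. Iterating from any index $m$ gives $\limsup\Delta_n\le K_3\sup_{i\ge m}(\varepsilon_i+J_i)$, with $K_3$ independent of $m$. Hence $\Delta_n\to0$. So $\{\xi_n\}$ has cluster set $L$, and $f_0(\gamma_n)-f_0(\xi_n)\to0$.

Let $v_1=1$ and $v_{n+1}=\big(\beta_n+(1-\beta_n)(1-\alpha_n)e^{-t_n}\big)v_n$. These numbers are positive and strictly decreasing. They tend to zero because $v_{n+1}\le(1-a_n)v_n$. Define $\varphi:[0,1]\to H_0$ by

$$\varphi(0)=0,\qquad\varphi(v_n)=f_0(\gamma_n)-f_0(\xi_n),$$

with affine interpolation in between. Then $\varphi$ is continuous and has compact range. Therefore $f(\xi,v)=(f_0(\xi)+\varphi(v),0)$ satisfies (H2) and $(S_+)$. With this $f$ and $x_1=(\xi_1,1)$, the process (1.2) generates $x_n=(\xi_n,v_n)$, whose cluster set is $L\times\{0\}$. □

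Thus, for given $\Omega$ and $f|_\Omega$, strong convergence holds in all problems covered by Theorem 3.1 (allowing a larger ambient space) exactly when every chain transitive set is a singleton. For $\Omega_0=[0,1]$ and $f_0(\xi)=\xi$, the whole interval is chain transitive. This shows that the exceptional set of shifts in Theorem 3.3 can be nonempty.
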